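# A Short Proof of the Power of Vacillation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case proved that, for each $n>0$, some class of languages can be learned from positive data by a machine which eventually vacillates among at most $n+1$ correct grammars, but by no machine which eventually vacillates among at most $n$ grammars, even if each of these may make finitely many mistakes. His proof rests on a difficult normal form theorem for learning machines. We give a short, direct proof for the same class, using only the S-m-n and recursion theorems.

The languages which defeat a given machine are defined by one formula. Each is the union of one of $n+1$ disjoint infinite sets with the content of a single sequence of data. If that sequence is infinite, the machine fails to converge on it to $n$ or fewer grammars. If it is finite, the machine fails by the pigeonhole principle.

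## 1 Introduction

In Gold's model of language learning [Gol67], a machine reads a *text* for a language $L$, that is, a listing of the members of $L$, and conjectures a grammar after each datum. It succeeds if, on every text for $L$, its conjectures settle on one correct grammar. Case [Cas99] studied the more liberal criterion of $\mathbf{TxtFex}^a_b$-*identification*, under which, from some point on,

1. the conjectures come from a set of at most $b$ grammars, and
2. each of those grammars is wrong about at most $a$ objects.

When learning programs for total functions, such vacillation gains nothing [BP73, CS83]. For languages, Osherson and Weinstein [OW82] showed that finitely many final grammars are better than one. The main theorem of [Cas99] says that each additional grammar helps, and that no finite allowance of mistakes makes up for it.

Case's proof first replaces the machine by one which is both *set-driven* and *weakly $n$-ary order independent*. That this is possible is his Theorem 5. It is obtained by adapting the proof of his Theorem 4, the hardest in his paper, which involves a stabilization lemma, nested searches subject to injury, and four claims. A diagonalization is then carried out against the new machine. (We use the numbering of the preprint version of [Cas99].)

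The proof given here treats an arbitrary machine as it stands and needs no lemma about learning. Section 2 fixes notation. Section 3 states the theorem and two by-products, and relates the argument to earlier work. The proofs are in Section 4, and Section 5 has some closing remarks.

## 2 Preliminaries

We write $\mathbf N$ for the natural numbers and $\langle\cdot,\cdot\rangle$ for a computable bijection from $\mathbf N\times\mathbf N$ onto $\mathbf N$. In a fixed acceptable programming system, $\varphi_p$ is the partial function computed by program $p$. Its domain is $W_p$, the language with *grammar* $p$. For $a\in\mathbf N$, $A=^aB$ means that $A$ and $B$ differ on at most $a$ numbers, and $A=^*B$ means that they differ on finitely many. The quantifier $\forall^\infty$ reads "for all but finitely many."

The letters $\sigma,\tau$ stand for finite sequences over $\mathbf N\cup\{\#\}$, where $\#$ is a pause symbol. They are effectively coded by numbers, and *least* refers to the code. The set of numbers occurring in a finite or infinite sequence is its *content*. We say that $\tau$ is *in* $L$ if $\mathrm{content}(\tau)\subseteq L$. Between sequences, $\subseteq$ means "is an initial segment of," and $\tau\diamond z$ is $\tau$ followed by $z$.

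**Definition 1** A *text* for $L$ is an infinite sequence over $\mathbf N\cup\{\#\}$ with content $L$. A *learning function* is a total computable map from finite sequences to grammars.

**Definition 2 ([Cas99])** Let $a\in\mathbf N\cup\{*\}$ and $b>0$. A learning function $\mathbf F$ $\mathbf{TxtFex}^a_b$-*identifies* $L$ if, for each text $T$ for $L$, there is a set $D$ of at most $b$ grammars such that
$$(\forall^\infty\tau\subseteq T)[\mathbf F(\tau)\in D]\quad\text{and}\quad(\forall p\in D)[W_p=^aL].$$
A class of languages belongs to $\mathbf{TxtFex}^a_b$ if one learning function so identifies all its members. $\mathbf{RecTxtFex}^a_b$ is defined likewise, with success required only on computable texts.

Case words the condition in terms of the set of grammars output infinitely often, requiring that only finitely many be output in all. The two wordings are equivalent, since that set is the smallest possible $D$.

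We use Kleene's recursion theorem [Rog67] in the following standard form.

**Recursion Theorem** *If the sets $A_0(\vec e),\dots,A_n(\vec e)$ are r.e. uniformly in $\vec e=(e_0,\dots,e_n)$, then there is an $\vec e$ such that $W_{e_i}=A_i(\vec e)$ for each $i\le n$.*

This follows at once from the usual statement for one index. By S-m-n, take a computable $g$ with $W_{g(e,i)}=\{z\mid\langle i,z\rangle\in W_e\}$. Choose $e$ with
$$W_e=\{\langle i,z\rangle\mid i\le n\ \wedge\ z\in A_i(g(e,0),\dots,g(e,n))\},$$
and put $e_i=g(e,i)$. We shall not need the $e_i$ to be distinct.

## 3 Results on Vacillation

The following is Theorem 1 of the preprint version of [Cas99] and Theorem 3.3 of the journal version.

**Theorem 1 (Case [Cas99])** *For $n>0$, let $\mathcal L_{n+1}$ consist of the infinite languages $L$ for which there are $e_0,\dots,e_n$ with*
$$W_{e_0}=\dots=W_{e_n}=L\quad\text{and}\quad(\forall^\infty\langle x,y\rangle\in L)[\,y\in\{e_0,\dots,e_n\}\,].$$
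*Then $\mathcal L_{n+1}$ belongs to $\mathbf{TxtFex}^0_{n+1}$ but not to $\mathbf{TxtFex}^*_n$.*

The strictness of the vacillation hierarchy is immediate.

**Corollary 1 ([Cas99])** *For each $a$, $\mathbf{TxtFex}^a_1\subsetneq\mathbf{TxtFex}^a_2\subsetneq\mathbf{TxtFex}^a_3\subsetneq\cdots$.*

Case reports that he obtained $\mathbf{TxtFex}^0_1\ne\mathbf{TxtFex}^0_2$ from the argument of [OW82], that Ehrlich obtained the next level, and that this route becomes combinatorially awkward in general. He credits the class $\mathcal L_{n+1}$, and part of the diagonalization, to Royer and Kurtz.

We keep two ideas from the earlier work.

- From Case's proof comes the plan of producing $n+1$ self-referential languages which are either all equal or pairwise infinitely different, with a pigeonhole argument in the latter event.
- From the locking sequence argument of L. and M. Blum [BB75] comes the method of building a text by alternately upsetting the learner and supplying the next datum. Case's Lemma 3 is a version for several final grammars, in which the learner is driven away from its most recent $n$ conjectures.

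These ideas can also be combined without a normal form, in a stage construction of the following kind. One searches for a change in the learner's last $n$ distinct conjectures, and dovetails this search with the separate growth of $n+1$ languages. When the search succeeds, one merges the languages and extends the text to cover their union. We recall constructions of this kind from later work on vacillation, and refer the reader to [CJS00, JORS99]. That attribution is from memory and has not been checked against those texts. We claim no novelty for avoiding the normal form as such.

The present proof removes the machinery of that construction as well.

1. *There is no dovetailing or merging.* Each language receives its whole private infinite part outright, and the construction of the text never consults the languages. If the text is completed, it absorbs all the private parts, so the languages are automatically equal.
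2. *There is no record of past conjectures*, and hence no need to show that such a record stabilizes. We run through a fixed list of all possible sets of final grammars, as in a Baire category argument (compare [OSW83]).

What remains is one recurrence, (1) below, and one formula, (2).

Every text in the proof is computable. This gives the next result directly, whereas in [Cas99] it depends on Theorem 4.

**Corollary 2 ([Cas99])** $\mathcal L_{n+1}\notin\mathbf{RecTxtFex}^*_n$.

If one wants only *some* separating class, the recursion theorem can be dropped too. We use the familiar device of giving each machine its own subfamily, as Beros [Ber13] does for a different separation of vacillatory criteria.

**Proposition 1** *For each $n>0$, some uniformly r.e. class belongs to $\mathbf{TxtFex}^0_{n+1}$ but not to $\mathbf{RecTxtFex}^*_n$.*

## 4 Proofs of the Results of Section 3

**Proof of Theorem 1.** To learn $\mathcal L_{n+1}$, output $y$, where $\langle x,y\rangle$ is the largest number seen so far (output $0$ if there is none). Let $e_0,\dots,e_n$ witness that $L\in\mathcal L_{n+1}$. Since $L$ is infinite, on any text for $L$ the largest number seen eventually exceeds the finitely many $\langle x,y\rangle\in L$ with $y\notin\{e_0,\dots,e_n\}$. From then on each output is one of the correct grammars $e_0,\dots,e_n$. So $\mathcal L_{n+1}\in\mathbf{TxtFex}^0_{n+1}$.

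Now assume that some $\mathbf F$ $\mathbf{TxtFex}^*_n$-identifies every member of $\mathcal L_{n+1}$. Let $D_0,D_1,\dots$ be an effective list, by canonical indices, of the sets of at most $n$ numbers, in which each such set occurs infinitely often.

Given any $e_0,\dots,e_n$, put
$$u_x=\langle x,\,e_{x\bmod(n+1)}\rangle,\qquad U=\{u_x\mid x\in\mathbf N\},\qquad C_i=\{u_x\mid x\bmod(n+1)=i\}.$$
Thus $U$ is decidable, and $C_0,\dots,C_n$ partition it into infinite sets. Starting from the empty sequence $\sigma_0$, compute
$$\sigma_{s+1}=\tau_s\diamond u_s,\quad\text{where $\tau_s$ is the least $\tau\supseteq\sigma_s$ in $U$ with $\mathbf F(\tau)\notin D_s$.}\tag{1}$$
If there is no such $\tau$, the search runs forever and $\sigma_s$ is the last sequence defined. Let $T$ be the finite or infinite union of the $\sigma_s$ which are defined, and for $i\le n$ let
$$L_i=C_i\cup\mathrm{content}(T).\tag{2}$$
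These sets are r.e. uniformly in $e_0,\dots,e_n$. By the Recursion Theorem, fix $e_0,\dots,e_n$ so that $W_{e_i}=L_i$ for each $i\le n$.

*Case (1): every $\sigma_s$ is defined.* By (1), $T$ is a text for $U$. By (2), every $L_i$ equals $U$, so $e_0,\dots,e_n$ witness that $U\in\mathcal L_{n+1}$. Hence some set $D$ of at most $n$ grammars contains $\mathbf F(\tau)$ for all but finitely many $\tau\subseteq T$. But $D=D_s$ for infinitely many $s$. For each such $s$, $\tau_s$ is an initial segment of $T$ of length at least $s$ with $\mathbf F(\tau_s)\notin D$. This is a contradiction.

*Case (2): $\sigma_s$ is the last sequence defined.* Let $i\le n$. Since $T=\sigma_s$ is finite, $L_i=^*C_i$, so $e_i,\dots,e_i$ witness that $L_i\in\mathcal L_{n+1}$. Follow $\sigma_s$ by the members of $C_i$ in increasing order. This is a text for $L_i$ whose initial segments are in $U$. As $\tau_s$ does not exist, all conjectures of $\mathbf F$ on this text from $\sigma_s$ onward lie in $D_s$. Since $\mathbf F$ identifies $L_i$, some $p_i\in D_s$ satisfies
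$$W_{p_i}=^*L_i=^*C_i.$$
The $C_i$ are infinite and pairwise disjoint, so $p_0,\dots,p_n$ are distinct. But $D_s$ has at most $n$ members, again a contradiction. $\square$

**Proof of Corollary 2.** The success of $\mathbf F$ was invoked only on the text $T$ of Case (1) and on the $n+1$ texts of Case (2). All of these are computable. $\square$

**Proof of Proposition 1.** For each $p$, form $U$, $C_i$, $T$ and $L_i$ as above, but with $u_x=\langle x,p\rangle$ and with $\varphi_p$ in place of $\mathbf F$. In (1), test the candidates $\tau$ in order. If a computation of $\varphi_p$ diverges, the search stalls and $T$ is finite. Write $L_{p,i}$ for the resulting $L_i$. By S-m-n there is a computable $h$ with $W_{h(p,i)}=L_{p,i}$. Let
$$\mathcal K=\{L_{p,i}\mid p\in\mathbf N,\ i\le n\}.$$

To learn $\mathcal K$, output $h(p,\,x\bmod(n+1))$, where $\langle x,p\rangle$ is the largest number seen so far (output $0$ if there is none). Consider a text for $L_{p,i}$. If the sequence $T$ belonging to $p$ is infinite, then all of $h(p,0),\dots,h(p,n)$ are correct. If it is finite, then the largest number seen eventually stays in $C_i$, and the outputs converge to $h(p,i)$. So $\mathcal K\in\mathbf{TxtFex}^0_{n+1}$.

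In Cases (1) and (2), the choice of $e_0,\dots,e_n$ served only to place $L_0,\dots,L_n$ in the class being learned. For a learning function $\mathbf F=\varphi_p$, the languages $L_{p,0},\dots,L_{p,n}$ are in $\mathcal K$ by definition. The same two cases therefore show that $\mathbf F$ fails on a computable text for one of them. $\square$

## 5 Concluding Remarks

The two demands on a vacillating learner are used separately. Case (1) uses only the bound on the number of final grammars, and ignores what they generate. Case (2) uses only their approximate correctness, through the fact that no set is a finite variant of two disjoint infinite sets. This is why allowing finitely many mistakes adds nothing to the length of the proof.

We have not reproved Case's theorems on set-driven and order independent learning, which have their own interest and applications. It would be interesting to know whether they too have substantially shorter proofs.
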